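# Exact minimax accuracy of frequency estimation for noisy oscillations with slowly varying amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can a frequency be estimated when the amplitude is only known to vary slowly? We answer this for a real oscillation observed continuously in Gaussian white noise of fixed level. Amplitude and frequency lie in known positive ranges, and the $m$-th derivative of the amplitude has a known bound. We determine the smallest worst-case error, at any fixed equal-tailed confidence level, with its exact asymptotic constant, for long records and small chirp rates. The quadratic Fisher information of the phase is replaced by an integral of power $2+1/(m+1)$. For a constant frequency and an amplitude with any fixed positive slope bound, however small, the optimal error after time $T$ has order $T^{-7/5}$. The Cramér–Rao order $T^{-3/2}$ is therefore unattainable in the worst case, and the periodogram can err by order $T^{-1}$. For the same amplitudes and chirp rates up to $\mu$, the optimal steady-state tracking error has order $\mu^{7/12}$. A one-pass estimator comes arbitrarily close to the optimal constant. It needs no initial guess within the frequency range. It acquires the oscillation by sign correlation and then measures near the zero crossings only, using five state variables and a clock.

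## 1. Introductory note

Online frequency estimation is a classical task in identification, vibration control and power electronics. Adaptive notch filters solve it with few states (see, e.g., [2, 3]). Ruderman [1] proposed a sign-based filter of this kind for a signal model of much practical interest: one real harmonic in white noise, with an amplitude that stays in a given range and has a small derivative. The analysis in [1] uses averaging to conclude that such amplitude variations do not disturb the estimate. This leaves open how accurate *any* estimator can be in that model.

For constant amplitude, the answer is the Cramér–Rao bound of order $T^{-3/2}$, which the periodogram attains [4, 5]. Complex exponentials with varying or random envelopes are treated in [6, 7], and minimax bounds for a varying frequency in [8]. For a complex signal, however, changes of amplitude and phase are orthogonal at every instant. For a real signal they are not. Real signals with bounded amplitude slope and chirp rate form the standard class of time-frequency analysis [9]. Chen, Cheng and Wu [10] proved that this class is identifiable up to a small model bias, and that different representations of a signal are tied together at its zeros. To our knowledge, neither the minimax rate nor the constant in white noise was known for it.

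This paper determines both, for long records and small chirp rates. Section 2 states the problem. Section 3 recalls the classical benchmark, shows how the periodogram fails, and credits the ideas we use. Section 4 contains the main results and their proofs. Section 5 gives the explicit design for a bounded amplitude slope, and Section 6 concludes.

## 2. Problem statement

The measured signal, written in integrated form, is

$$dY(t)=k(t)\sin\phi(t)\,dt+\epsilon\,dW(t),\qquad 0\le t\le T,\tag{1}$$

where $W$ is a standard Wiener process. The class $\mathcal S(T,\mu)$ consists of all deterministic pairs $(k,\phi)$ with

$$\underline k\le k\le\overline k,\qquad |k^{(m)}|\le L,\qquad \underline\omega\le\dot\phi\le\overline\omega,\qquad|\ddot\phi|\le\mu .\tag{2}$$

A bound on a derivative means that the preceding derivative is Lipschitz with that constant. The integer $m\ge1$ and the numbers $\epsilon,L>0$, $0<\underline k<\overline k$ and $0<\underline\omega<\overline\omega$ are known and fixed throughout. The case $m=1$, $\mu=0$ is the model of [1], with Gaussian noise and an unknown initial phase.

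The quantity to be estimated is the current frequency $\dot\phi(T)$. Fix $0<\alpha<1/2$, and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. The *radius* of an estimator $\hat\omega$ is the infimum of all $r\ge 0$ such that

$$\mathbb P\{\hat\omega-\dot\phi(T)>r\}\le\alpha,\qquad \mathbb P\{\hat\omega-\dot\phi(T)<-r\}\le\alpha$$

for every signal in the class. The *minimax radius* $R(T,\mu)$ is the infimum of the radii of all estimators. By Markov's inequality, every estimator has worst-case root-mean-square error at least $\sqrt\alpha\,R(T,\mu)$.

Below, $\|\cdot\|$ is the $L^2$ norm. Constants in $C$ and $O(\cdot)$ never depend on the signal, on $T$ or on $\mu$.

## 3. Cramér–Rao benchmark and the periodogram

For constant amplitude $k$ and constant frequency, the asymptotic Cramér–Rao variance is $24\epsilon^2/(k^2T^3)$. At $k=\underline k$ it corresponds to the radius

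$$R_{\rm CR}=\sqrt{24}\,z\epsilon\,\underline k^{-1}T^{-3/2}.\tag{3}$$

The classical efficient estimator maximizes the periodogram. In the class (2) it loses at least half a power of $T$.

**Proposition 1.** *Let $\hat\omega$ maximize $|\int_0^Te^{-i\omega t}dY|$ over $[\underline\omega,\overline\omega]$. There are $c>0$ and signals in $\mathcal S(T,0)$ for which its error exceeds $c/T$ in modulus, with probability tending to one as $T\to\infty$.*

*Proof.* Take interior values $k_1,\omega_1$ and put $s=t/T-1/2$. For a small fixed $b>0$, the amplitude $k=k_1(1+2bs\sin2\omega_1t)$ is admissible, and

$$k\sin\omega_1t=k_1(\sin\omega_1t+bs\cos\omega_1t-bs\cos3\omega_1t).$$

Put $\omega=\omega_1+x/T$. Then $2(k_1T)^{-1}|\int e^{-i\omega t}dY|$ tends in probability to $|f(x)-bf'(x)|$, uniformly for bounded $x$, where $f(x)=\int_{-1/2}^{1/2}e^{-ixs}ds$. Here the noise contributes $O_{\mathbb P}(T^{-1/2})$, by integration by parts and Doob's inequality.

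At $x=0$ the limit has value $1$ and derivative $b/12>0$. Its value at some $x_1>0$ therefore exceeds its maximum on some interval $[-c,c]$. ∎

The estimator introduced below differs from the periodogram in three ways. It acquires the oscillation with the sign of a reference signal, which is insensitive to the amplitude. It then uses only the data near the zero crossings. Finally, it varies the width of these gates along the record.

Several ingredients have precedents. The use of a sign is suggested by [1], and zero-crossing methods have a long history [11]. The sign correlation is analogous to Manski's maximum score [12]. Horowitz's smoothed version of that estimator [13] has the rate $n^{-2/5}$, which reappears here for the phase. Matching a hardest pair of signals with a linear estimator is due to Donoho and Liu [14] and Donoho [15]; Armstrong and Kolesár [16] treat one-sided errors. Those theorems concern linear functionals on convex classes. They do not apply directly to (1), where the signals form a nonconvex set and the phase is observed through the unknown gain $k(t)$.

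## 4. Main results

### 4.1. The minimax radius

The mechanism is as follows. At phase distance $u$ from a zero crossing, a small phase shift $\psi$ changes the signal by about $k\psi$, while an amplitude change $a(u)$ changes it by $ua(u)$. An admissible $a$ can cancel the shift everywhere except on a gate $|u|\lesssim|\psi|^{1/(m+1)}$. The remaining energy is proportional to $|\psi|^p$, where

$$p=2+\frac1{m+1}.$$

The proportionality constant is determined by

$$J=\inf_{|A^{(m)}|\le1}\int_{\mathbb R}(1-vA(v))^2dv,\qquad \kappa=\frac J\pi\,\underline k^{\,p}\Big(\frac{\underline\omega^m}{L}\Big)^{p-2}.\tag{4}$$

Put $U=z^2\epsilon^2/\kappa$, and define

$$\Omega(T,\mu)=\max\Big\{\dot\psi(T):\ |\ddot\psi|\le\mu,\ \int_0^T|\psi|^p\,dt\le U\Big\}.\tag{5}$$

**Theorem 2.** *In the model (1), (2),*

$$R(T,\mu)/\Omega(T,\mu)\to1\qquad\text{as }T\to\infty,\ \mu\to0,$$

*at any relative speed, including $\mu=0$.*

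*Moreover, for every $\eta>0$ there is $N_\eta$ such that, for all large $T$ and small $\mu$, a one-pass estimator has radius at most $(1+\eta)\Omega(T,\mu)$. It uses at most $N_\eta$ sign correlators during an acquisition interval of length at most $N_\eta$. Afterwards it uses five real state variables and a clock. Its schedule depends on $T$, $\mu$, $\eta$ and the fixed constants.*

To evaluate (5), put $\tau_\mu=(U/\mu^p)^{1/(2p+1)}$ for $\mu>0$, and

$$F(S)=\sup\Big\{\chi'(0):\ |\chi''|\le1,\ \int_{-S}^0|\chi|^p\le1\Big\},\qquad 0<S\le\infty .$$

Thus $F(\infty)$ is the best constant in a Landau–Kolmogorov inequality on the half-line, and it depends only on $p$. Rescaling gives

$$\Omega(T,\mu)=T^{-1-1/p}\,\Omega(1,\mu T^{2+1/p})=\mu\tau_\mu F(T/\tau_\mu).\tag{6}$$

**Corollary 3.** *For constant frequency, $R(T,0)\sim2\big((p+1)U\big)^{1/p}T^{-1-1/p}$ as $T\to\infty$. For $m=1$ this reads*

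$$R(T,0)\sim2\Big(\frac{105\pi}{32}\Big)^{2/5}\frac{(z\epsilon)^{4/5}}{\underline k}\Big(\frac L{\underline\omega}\Big)^{1/5}T^{-7/5}.\tag{7}$$

*For steady-state tracking, that is, for $\mu\downarrow0$ and $T/\tau_\mu\to\infty$, we have $R(T,\mu)\sim F(\infty)\mu\tau_\mu$. For $m=1$ this reads*

$$R(T,\mu)\sim F(\infty)\Big(\frac{15\pi}{16}\Big)^{1/6}\frac{(z\epsilon)^{1/3}}{\underline k^{5/12}}\Big(\frac L{\underline\omega}\Big)^{1/12}\mu^{7/12}.\tag{8}$$

For comparison, substituting the Fisher values $p=2$ and $\kappa=\underline k^2/2$ into (5) returns exactly (3), together with the tracking exponent $3/5$.

### 4.2. Two extremal problems

By Taylor's formula and the equivalence of norms on polynomials, every interval $I$ of length one satisfies

$$\max_{i<m}\sup_I|f^{(i)}|\le C\Big(\int_I|f|+\sup_I|f^{(m)}|\Big).\tag{9}$$

Together with the Arzelà–Ascoli theorem, this has two consequences.

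- A family with a common bound on $f^{(m)}$ and on one such integral is locally precompact in $C^{m-1}$.
- If $f^{(m)}$ is bounded and $f\in L^q$ on a half-line, with $1\le q<\infty$, then $f,\dots,f^{(m-1)}$ tend to zero at infinity.

We also use these facts with $2$ in place of $m$.

The first lemma provides the least favorable amplitude and the matching gate.

**Lemma 4.** *We have $0<J<\infty$, and $J=16/15$ for $m=1$. For every $\eta>0$ the following hold.*

*(a) There is a function $A$ with $|A^{(m)}|\le1+\eta$ such that $G(v)=1-vA(v)$ has compact support and $\|G\|^2\le J$.*

*(b) There are a bounded, compactly supported $K$ and a number $0<\rho\le1$ such that*

$$\int K=1,\qquad\|K\|^2\le\frac{(1+\eta)\rho^2}J,\qquad\Big|\int K(v)\,vB(v)\,dv\Big|\le(1-\rho)\sup|B^{(m)}|\tag{10}$$

*for all $B$. In particular, $\int v^iK=0$ for $1\le i\le m$.*

*Proof.* Take a smooth function $A$ equal to $1/v$ for large $|v|$. For large $c$, the function $A(v/c)/c$ is admissible in (4), so $J<\infty$.

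For $V\ge2$, let $J_V\le J$ be the infimum in (4) with the integral restricted to $[-V,V]$. By compactness it is attained at some $A_V$. It is positive, since the integrand is continuous and equals one at $v=0$. As $V\to\infty$, a subsequence of $A_V$ converges locally uniformly to an admissible $A_\infty$, whose cost is at most $\lim J_V$. Hence $J_V\uparrow J$, and $A_\infty$ is a minimizer.

(a) On $|v|\ge1$, the difference $A_\infty-1/v$ is square integrable and has a bounded $m$-th derivative. Its derivatives of order below $m$ therefore tend to zero. Let $0\le\zeta\le1$ be a smooth cutoff of fixed shape that falls from one to zero on $V\le|v|\le V+1$. Put $A=\zeta A_\infty+(1-\zeta)/v$. Leibniz's rule gives $|A^{(m)}|\le1+\eta$ for large $V$, and $G=\zeta(1-vA_\infty)$.

(b) Put $G_V=(1-vA_V)\mathbf 1_{[-V,V]}$ and $I_V=\int G_V$. Optimality on a convex set gives, for every admissible $B$,

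$$\int G_V\,vB\le\int G_V\,vA_V=I_V-J_V .$$

The choice $B=0$ shows that $I_V\ge J_V$. Take $K=G_V/I_V$ and $\rho=J_V/I_V$. Then $\|K\|^2=\rho^2/J_V$. For large $V$, scaling $B$ and changing its sign give (10).

Finally, let $m=1$. By convexity and symmetry, replacing $A$ by its odd part does not increase the cost. An odd admissible $A$ has $|A(v)|\le|v|$, so its cost is at least $\int_{-1}^1(1-v^2)^2dv=16/15$. Equality holds for $A=v$ on $[-1,1]$ and $A=1/v$ elsewhere. ∎

The second lemma provides the weights that turn phase measurements into a frequency.

**Lemma 5.** *(a) The function $\nu\mapsto\Omega(1,\nu)$ is positive and continuous on $[0,\infty)$. For each $\nu$, a maximizer $\chi$ exists and satisfies $\int_0^1|\chi|^p=U$. There is $\gamma>0$ such that $w=\gamma|\chi|^{p-1}\operatorname{sign}\chi$ satisfies*

$$\Big|f'(1)-\int_0^1wf\Big|\le\Omega(1,\nu)-\gamma U\qquad\text{whenever }|f''|\le\nu.\tag{11}$$

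*(b) As $S\to\infty$, $F(S)\downarrow F(\infty)\in(0,\infty)$. The value $F(\infty)$ is approached by admissible functions of bounded support with $\int|\chi|^p<1$.*

*Proof.* (a) Linear functions give positivity. Compactness in $C^1$ gives existence and right continuity. Multiplying $\chi$ by a factor slightly below one gives left continuity.

Write $\Omega=\Omega(1,\nu)$. Any $f$ with $|f''|\le\nu$ and $f'(1)=\Omega$ has $\int|f|^p\ge U$, since otherwise a small linear term could be added to increase $f'(1)$. Thus $\chi$ minimizes $\int|f|^p$ on this convex set, with value $U$.

Put $g=|\chi|^{p-1}\operatorname{sign}\chi$. For any $f$ with $|f''|\le\nu$, the function $f+(\Omega-f'(1))s$ belongs to that set. First-order optimality gives

$$\int gf+(\Omega-f'(1))\int_0^1s\,g(s)\,ds\ge\int g\chi=U .$$

The choice $f=0$ shows that $\int sg>0$. Take $\gamma=1/\int sg$, and apply the inequality to $f$ and $-f$.

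(b) The function $F$ is nonincreasing, and $F(\infty)>0$. As $S\to\infty$, a subsequence of maximizers converges locally in $C^1$ to an admissible function on the half-line. This proves the limit and shows that $F(\infty)$ is finite and attained. The maximizer and its first derivative tend to zero at $-\infty$. Multiply it by a factor slightly below one, and then by a sufficiently distant cutoff. ∎

### 4.3. Lower bound

We use the two-point argument. Suppose that two admissible signals $s_\pm$ have final frequencies $\omega_1\pm r$. Then

$$\tfrac12\|s_+-s_-\|<z\epsilon\quad\Longrightarrow\quad R\ge r.\tag{12}$$

Indeed, an estimator of radius below $r$ gives a test $\hat\omega>\omega_1$ whose two error probabilities are at most $\alpha$. By the Neyman–Pearson lemma, their sum is at least $2\Phi(-\|s_+-s_-\|/(2\epsilon))>2\alpha$.

Our pairs have the form $s_\pm=(k_1\mp a)\sin(\omega_1t\pm\psi)$, so that

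$$\tfrac12(s_+-s_-)=k_1\cos\omega_1t\,\sin\psi-a\sin\omega_1t\,\cos\psi .\tag{13}$$

**Proposition 6.** *Consider a sequence of problems with numbers $\tau\le T$, $\tau\to\infty$, and put $\delta=\tau^{-1/p}$. Let functions $\psi$ on $[0,T]$ vanish outside $[T-\tau,T]$ and satisfy*

$$|\ddot\psi|\le\mu,\qquad|\psi|+\tau|\dot\psi|=O(\delta),\qquad\limsup\int_0^T|\psi|^p<U .$$

*Then eventually $R(T,\mu)\ge\dot\psi(T)$.*

*Proof.* Choose a small $\eta>0$ and interior values $k_1,\omega_1$ close to $\underline k,\underline\omega$. Put $\ell=L/((1+2\eta)\omega_1^m)$. By (4), the choices can be made so that

$$\frac J\pi k_1^p\ell^{2-p}\limsup\int|\psi|^p<z^2\epsilon^2 .\tag{14}$$

Take $A$ and $G$ from Lemma 4(a).

Divide time into cells $|u|\le\pi/2$, where $u=\omega_1t-j\pi$. Put $\psi_j=\psi(\min\{j\pi/\omega_1,T\})$ and

$$h_j=(k_1|\psi_j|/\ell)^{1/(m+1)}.$$

Let $\tilde\psi$ equal $\psi_j$ on the part $|u|\le\pi/4$ of cell $j$, and let it pass from $\psi_j$ to $\psi_{j+1}$ by a smooth step of fixed shape. Then $\tilde\psi-\psi=O(\delta/\tau)$. On cell $j$, define

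$$a=k_1\tilde\psi\,\cot u\,\big(1-G(u/h_j)\big),$$

omitting the $G$-term if $\psi_j=0$. Since $\max h_j\to0$, the $G$-terms are eventually supported in $|u|<\pi/4$.

*Admissibility.* On $|u|\le\pi/4$ we have

$$a=\operatorname{sign}(\psi_j)\,\ell h_j^m\,A(u/h_j)\,u\cot u .$$

The function $A$ and its first $m$ derivatives are bounded. The factor $u\cot u$ is smooth and lies in $[0,1]$. Hence the $m$-th time derivative of $a$ has modulus at most $\omega_1^m\ell(1+\eta+O(h_j))$, which is eventually at most $L$.

Outside the supports of the $G$-terms, $a=k_1\tilde\psi\cot\omega_1t$, so the pieces join smoothly. For $\pi/4\le|u|\le\pi/2$, this function and its first $m$ derivatives are $O(\delta)$. Finally, $a$ and $\dot\psi$ tend to zero uniformly. Both signals therefore belong to $\mathcal S(T,\mu)$ eventually.

*Distance.* On cell $j$, the expression (13) equals

$$(-1)^jk_1\psi_j\,G(u/h_j)\cos u+O(\delta/\tau+\delta^3).$$

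Both terms vanish outside an interval of length $\tau+O(1)$. The remainder has norm $o(1)$, because $p\le5/2$. The squared norm of the main term is at most

$$\sum_j\frac{k_1^2\psi_j^2h_jJ}{\omega_1}=\frac J\pi k_1^p\ell^{2-p}\sum_j\frac\pi{\omega_1}|\psi_j|^p=\frac J\pi k_1^p\ell^{2-p}\int|\psi|^p+o(1).$$

Now (14) and (12) complete the proof. ∎

### 4.4. Gated phase detector

Fix $K$ and $\rho$ from Lemma 4(b). Let $H$ be a polynomial on $[-1,1]$, zero elsewhere, with $\int vH=1$ and $\int v^iH=0$ for the other $i\in\{0,\dots,m\}$.

The detector has three inputs: a time interval $I$, a gate width $h$, and a reference phase $\lambda(t)=\theta t+c$ with $\underline\omega/2\le\theta\le2\overline\omega$. It uses the $N$ cells $|u|\le\pi/2$, $u=\lambda(t)-j\pi$, that lie entirely in $I$. It computes

$$P=\frac\theta{Nh}\sum_j(-1)^j\int_{\text{cell }j}K\Big(\frac uh\Big)\frac u{\sin u}\,dY,$$

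$$Q=\frac\theta{Nh^2}\sum_j(-1)^j\int_{\text{cell }j}H\Big(\frac uh\Big)\frac u{\sin u}\,dY,$$

and returns

$$\hat\Delta_I=P/\max\{Q,\underline k/2\}.\tag{15}$$

The statistic $Q$ measures the mean amplitude at the crossings, which is the unknown gain of $P$.

Put $\Delta=\phi-\lambda$, where $\phi$ may be shifted by any constant multiple of $2\pi$. Let $\Delta_I$ be its value at the midpoint of $I$, and put $n=(|I|h)^{-1/2}$.

**Lemma 7.** *There are $h_*\in(0,1)$ and $C$, depending only on $K$, $H$ and the fixed constants, with the following property. Suppose that $|\Delta|\le D$ and $|\Delta-\Delta_I|\le d$ on $I$, and that*

$$\max\{h^{m+1},n\}\le D\le h\le h_*.$$

*Then $\hat\Delta_I=\Delta_I+\beta+\xi+e$, where $\beta$ is deterministic, $\xi$ is a Wiener integral over $I$, and*

$$|\beta|\le\frac{(1-\rho)Lh^{m+1}}{\underline k\,\theta^m},\qquad\operatorname{Var}\xi\le(1+Ch^2)\frac{\pi\epsilon^2\|K\|^2n^2}{\underline k^2},\tag{16}$$

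$$|e|\le C(d+D^2+Dh^m)+Z,\qquad Z\ge0,\quad\mathbb EZ\le CDn/h.\tag{17}$$

*Proof.* We may assume $d\le2D$. Take $h_*$ so small that both gates lie in $|u|\le\pi/4$. Write $k_j(u)$ for the amplitude on cell $j$, and put $g_j(u)=k_j(u)\,u\cot u$. By (9), these functions and their first $m$ derivatives are uniformly bounded on the gates. There,

$$(-1)^j\frac u{\sin u}\,k\sin\phi=uk_j\cos\Delta+g_j\sin\Delta=uk_j+\Delta_Ig_j+O(d+D^2).$$

Put $\tilde k=N^{-1}\sum_jk_j(0)\in[\underline k,\overline k]$, and substitute $u=hv$. Taylor's formula and the moments of $K$ give $\int K(v)g_j(hv)dv=k_j(0)+O(h^m)$. Applying (10) to $B(v)=k_j(hv)$, we obtain

$$\mathbb EP=\tilde k\Delta_I+\beta_0+O(d+D^2+Dh^m),\qquad|\beta_0|\le(1-\rho)Lh^{m+1}\theta^{-m}.$$

Likewise, $\int H(v)\,vk_j(hv)dv=k_j(0)+O(h^m)$ and $\int H(v)g_j(hv)dv=O(h)$. Since $D\le h$,

$$\mathbb EQ=\tilde k+O(h^m+D+d/h).$$

Let $\xi_0=P-\mathbb EP$ and $\xi_1=Q-\mathbb EQ$. We have $N=\theta|I|/\pi+O(1)$, and $n\le h$ implies $|I|\ge h^{-3}$. The Itô isometry gives

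$$\operatorname{Var}\xi_0=(1+O(h^2))\,\pi\epsilon^2\|K\|^2n^2,\qquad\operatorname{Var}\xi_1=O(n^2/h^2).$$

Set $\beta=\beta_0/\tilde k$ and $\xi=\xi_0/\tilde k$. This proves (16).

It remains to bound the effect of dividing by the estimated gain:

$$|\hat\Delta_I-P/\tilde k|\le C|P|\,|Q-\tilde k|\le C(D+|\xi_0|)(h^m+D+d/h+|\xi_1|).$$

The deterministic part of this product is $O(Dh^m+D^2+d)$. The rest has expectation $O(Dn/h)$ by the Cauchy–Schwarz inequality, since $h^m+D+d/h\le4D/h$ and $n\le D$. This proves (17). ∎

### 4.5. The estimator

Acquisition takes place on an interval $[0,t_0]$. Let $\Lambda$ be a grid of $O(t_0^3)$ reference lines, with slopes of mesh $t_0^{-2}$ in $[\underline\omega,\overline\omega]$ and intercepts of mesh $t_0^{-1}$ in $[0,2\pi]$. Put $\operatorname{sq}x=\operatorname{sign}(\sin x)$, and choose

$$\lambda_0\in\arg\max_{\lambda\in\Lambda}\int_0^{t_0}\operatorname{sq}\lambda(t)\,dY(t).\tag{18}$$

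**Lemma 8.** *As $t_0\to\infty$, the error $\min_{j\in\mathbb Z}\sup_{[0,2t_0]}|\phi-\lambda_0-2\pi j|$ tends to zero in probability, uniformly over $\mathcal S(2t_0,t_0^{-3})$.*

*Proof.* Some $\lambda^*\in\Lambda$ is within $O(1/t_0)$ of $\phi$ on $[0,2t_0]$, modulo $2\pi$. By a Gaussian union bound, with probability tending to one all noise terms in (18) have modulus at most $t_0^{2/3}$. On this event,

$$\int_0^{t_0}k\sin\lambda^*\,(\operatorname{sq}\lambda^*-\operatorname{sq}\lambda_0)\,dt=O(t_0^{2/3}).$$

The integrand is nonnegative, so $k$ may be replaced by $\underline k$. Writing $\langle\cdot\rangle$ for the mean over $[0,t_0]$, we obtain $\langle\sin\lambda^*\operatorname{sq}\lambda_0\rangle\to2/\pi$ uniformly.

Consider any deterministic sequence of pairs of grid lines with this property. Pass to a subsequence along which their slopes converge to $\theta^*$ and $\theta_0$. The series $\operatorname{sq}x=\frac4\pi\sum_{q\text{ odd}}q^{-1}\sin qx$ converges in mean square over a period, so its tail contributes uniformly little to the mean. Each term with $q\theta_0\ne\theta^*$ contributes $o(1)$. Hence there is an odd $q\ge1$ with

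$$q^{-1}\langle\cos(q\lambda_0-\lambda^*)\rangle\to1 ,$$

which forces $q=1$.

For a line with slope $x$ and value $y$ at $t_0/2$, the mean cosine is $\cos y\cdot\sin(xt_0/2)/(xt_0/2)$. For $\lambda_0-\lambda^*$ we conclude that $xt_0\to0$ and that $y\to0$ modulo $2\pi$. This proves the lemma. ∎

**Proposition 9.** *Fix $\nu\ge0$ and $\eta'>0$, and let $\mu=\nu\tau^{-2-1/p}$. For all large $\tau$, a one-pass estimator has radius at most $(1+\eta')\Omega(\tau,\mu)$ on $\mathcal S(\tau,\mu)$. It uses (18) with $t_0$ independent of $\tau$, and afterwards five state variables and a clock.*

*Proof.* Take $\chi,w,\gamma$ from Lemma 5(a). Fix $0<\eta<1$ and the corresponding $K,\rho$. Put $\delta=\tau^{-1/p}$, so that $\mu\tau^2=\nu\delta$ and $\tau^{-1/2}\le\delta\le\tau^{-2/5}$.

Every reference line will be computed from data preceding the intervals on which it is used. Lemma 7 therefore applies conditionally on that line. If a detector is ever undefined, the estimator returns $\underline\omega$.

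*Step 1: narrowing the gate.* Put $t_i=2^it_0$ and $D_i=2^{-0.3i}D_0$. Given $\lambda_i$, run the detector with $h=D_i$ on the two intervals

$$[t_i,(1+b)t_i]\quad\text{and}\quad[(2-b)t_i,2t_i],\qquad 0<b\le\tfrac12 .$$

Obtain $\lambda_{i+1}$ by adding to $\lambda_i$ the line that takes the two detector outputs at the two midpoints. The new reference is available at time $t_{i+1}$.

Let $\mathcal G_i$ be the event that $|\phi-\lambda_i|\le D_i$ on $[0,2t_i]$, after shifting $\phi$ by a multiple of $2\pi$. For any fixed $b,D_0,t_0$ and large $\tau$, we have $\mu t_i^2\le bD_i$ whenever $t_i\le\tau$. On $\mathcal G_i$, the mean value theorem then gives

$$|\dot\phi-\dot\lambda_i|\le D_i/t_i+2\mu t_i\le2D_i/t_i\quad\text{on }[0,2t_i].\tag{19}$$

Thus we can take $D=D_i$, $d=bD_i$ and $n=n_i$ in Lemma 7, where

$$n_i/D_i=(bt_0D_0^3)^{-1/2}\,2^{-i/20}.$$

Its hypotheses hold if $D_0\le h_*$ and $t_0$ is large.

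The two midpoints are at least $t_i/2$ apart. Linear extrapolation to $[0,4t_i]$ therefore multiplies the detector errors by a bounded factor and adds $O(\mu t_i^2)$. Consequently, on $\mathcal G_i$,

$$\sup_{[0,4t_i]}|\phi-\lambda_{i+1}|\le C_1(b+D_0)D_i+Z_i,\qquad\mathbb E(Z_i\mid\lambda_i)\le C_1n_i ,$$

where $Z_i\ge0$ and $C_1$ does not depend on $b,D_0,t_0,i$.

Fix $b$ and $D_0\le h_*$ with $C_1(b+D_0)\le1/4$. Since $D_{i+1}>D_i/2$, Markov's inequality gives $\mathbb P(\mathcal G_i\setminus\mathcal G_{i+1})\le4C_1n_i/D_i$. These bounds are summable. Using Lemma 8 for $\mathcal G_0$, fix $t_0$ so large that the probability of any failure is at most

$$\tfrac12\big(\alpha-\Phi(-(1+\eta)z)\big).\tag{20}$$

Stop at the last $t_i\le\tau/\log\tau$, and write $\lambda=\lambda_i=\theta t+c$. On $\mathcal G_i$, (19) gives $|\dot\Delta|\le2D_i/t_i+\mu\tau$ on all of $[0,\tau]$. Since $0.3>2/7$, for large $\tau$,

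$$|\Delta|\le D:=\tau^{-2/7},\qquad|\dot\Delta|\le D/\tau\qquad\text{on }[0,\tau].\tag{21}$$

In particular, $\theta\ge\underline\omega-o(1)$.

*Step 2: the final estimate.* The remaining interval has length $\tau'=\tau-t_i\sim\tau$. Divide it into $M=\lceil(D/\delta)\log\tau\rceil$ equal blocks $I_l$. Run the detector on $I_l$ with reference $\lambda$ and gate width

$$h_l=\big(\underline k\,\underline\omega^m\delta x_l/L\big)^{1/(m+1)},\qquad x_l=|\chi(l/M)|+\eta .$$

Return

$$\hat\omega=\theta+\frac1{\tau'}\sum_{l=1}^Mw_l\hat\Delta_{I_l},\qquad w_l=\int_{(l-1)/M}^{l/M}w .\tag{22}$$

In both steps the only stored quantities are $P$, $Q$, $\theta$, $c$ and one accumulator.

*Step 3: remainders.* Condition on a line that satisfies (21). Uniformly over the blocks,

$$h_l\asymp\tau^{-1/(2m+3)},\qquad h_l^{m+1}\asymp\delta,\qquad n^2\asymp M\delta^2\asymp D\delta\log\tau .$$

The hypotheses of Lemma 7 thus hold for large $\tau$, with $d=D/M$. The terms $d$, $D^2$ and $Dh_l^m$ in (17) are $o(\delta)$. So is the last term, because

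$$\Big(\frac{Dn}{h_l\delta}\Big)^2\asymp\frac{D^3\log\tau}{h_l^2\delta}=O\big(\tau^{-6/7+4/5}\log\tau\big).$$

Put $f(s)=\Delta(t_i+s\tau')/\delta$, so that $|f''|\le\nu$. Replacing $\sum_lw_l\Delta_{I_l}/\delta$ by $\int wf$ costs $O(d/\delta)$. Hence

$$\frac{\tau'}\delta\big(\hat\omega-\dot\phi(\tau)\big)=\Big(\int wf-f'(1)\Big)+\sum_l\frac{w_l\beta_l}\delta+\sum_l\frac{w_l\xi_l}\delta+o_{\mathbb P}(1),\tag{23}$$

uniformly over the signals and such lines.

*Step 4: the constant.* By (11), the first term in (23) has modulus at most $\Omega(1,\nu)-\gamma U$. By (16), the second has modulus at most

$$(1-\rho)\int|w|(|\chi|+\eta)+o(1)\le(1-\rho)\gamma U+\eta\int|w|+o(1).$$

The third is a sum of independent centered Gaussian variables. By (4), $\underline k^2h_l=(\pi\kappa/J)(\delta x_l)^{p-2}$. Using (10), (16) and $\tau\delta^p=1$, we get

$$\operatorname{Var}(\xi_l/\delta)\le(1+\eta+o(1))\,\frac{\rho^2U}{z^2}\,Mx_l^{2-p}.$$

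Furthermore,

$$\sum_lMw_l^2x_l^{2-p}\to\int w^2(|\chi|+\eta)^{2-p}\le\gamma^2U .$$

So $z$ times the standard deviation of the third term is at most $\sqrt{1+\eta}\,\rho\gamma U+o(1)$.

The three leading contributions add up to

$$\big(\Omega(1,\nu)-\gamma U\big)+(1-\rho)\gamma U+\rho\gamma U=\Omega(1,\nu).$$

Allow $(1+\eta)z$ standard deviations for the Gaussian term. By (20), each error tail then has probability at most $\alpha$ for large $\tau$, including a failure in Step 1 and the remainder in (23). The radius is therefore at most $(\Omega(1,\nu)+C'\eta+o(1))\delta/\tau$, with $C'$ independent of $\eta$. Take $\eta$ small and use (6). ∎

### 4.6. Completion of the proofs

*Proof of Theorem 2.* It suffices to consider sequences with $\mu T^{2+1/p}\to\nu\in[0,\infty]$. This also covers the uniformity of $N_\eta$: otherwise there would be a sequence on which the required size tends to infinity, and it would have a subsequence of this kind.

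Let $\nu<\infty$, and let $\chi$ be a maximizer for $\Omega(1,\nu)$. For the lower bound, apply Proposition 6 to $\psi(t)=(1-\eta)T^{-1/p}\chi(t/T)$. For the upper bound, apply Proposition 9 with $\tau=T$ and a parameter slightly larger than $\nu$. The claim follows from (6) and continuity.

Let $\nu=\infty$, so that $T/\tau_\mu\to\infty$ and $\Omega(T,\mu)\sim F(\infty)\mu\tau_\mu$. For the lower bound, apply Proposition 6 to $\psi(t)=\mu\tau_\mu^2\chi((t-T)/\tau_\mu)$, with $\chi$ of bounded support from Lemma 5(b). Its size condition holds because $\mu\tau_\mu^2=(U/\tau_\mu)^{1/p}$.

For the upper bound, use only the last $\tau=S\tau_\mu$ time units, with $S$ large and fixed. Then $\tau\to\infty$ and $\mu\tau^{2+1/p}$ is constant. Proposition 9 gives a radius of at most $(1+\eta')F(S)\mu\tau_\mu$, and $F(S)\to F(\infty)$. ∎

*Proof of Corollary 3.* For $\mu=0$, symmetry and convexity show that the maximizer in (5) has the form $\psi=r(t-T/2)$. It has $\int|\psi|^p=r^pT^{p+1}/(2^p(p+1))$. The tracking formula follows from (6) and Lemma 5(b). For $m=1$, insert $p=5/2$ and $J=16/15$. ∎

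**Remark 1.** A running estimate is obtained in the tracking case by starting a new copy of the estimator every $\eta\tau_\mu$ time units and holding the latest output. This adds at most $\eta\mu\tau_\mu$ to the radius. The number of simultaneously active copies does not depend on $\mu$.

**Remark 2.** The lower bound covers every function of the record, including estimators that first filter or sample $Y$. The upper bound uses gates whose widths tend to zero, so it is not claimed for a fixed sampling rate.

Corollary 3 shows that no bound on a single derivative restores the order (3). Bounding all derivatives does not restore it either, if the bounds grow faster than exponentially. This includes classes of entire functions. Band-limited amplitudes satisfy exponential bounds and are not covered.

**Theorem 10.** *In (2), take $\mu=0$, and replace $|k^{(m)}|\le L$ by $|k^{(i)}|\le L_i$ for all $i\ge1$, where $L_i>0$ and $L_i^{1/i}\to\infty$. The minimax radius of this class satisfies $T^{3/2}R\to\infty$ as $T\to\infty$.*

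*Proof.* Fix $q\ge1$, and put $c_q(u)=q^{-1}\sum_{j=0}^{q-1}\cos(2j+1)u$. Since

$$\cos u-\cos(2j+1)u=2\sin u\sum_{i=1}^j\sin2iu,$$

there is a trigonometric polynomial $g$ with $g(u)\sin u=\cos u-c_q(u)$.

In (13), take interior values $k_1,\omega_1$, a fixed $x>0$, and

$$\psi=xT^{-3/2}(t-T/2),\qquad a=k_1\psi\,g(\omega_1t).$$

For suitable $B$ and $C$, we have $|a^{(i)}|\le CB^iT^{-1/2}$ for all $i\ge0$. As $\inf_{i\ge1}L_i/B^i>0$, both signals are admissible for large $T$.

The expression (13) equals $k_1\psi\,c_q(\omega_1t)+O(T^{-3/2})$. Its squared norm tends to $k_1^2x^2/(24q)$. By (12), $\liminf T^{3/2}R\ge z\epsilon\sqrt{24q}/k_1$, and $q$ is arbitrary. ∎

## 5. Explicit design and numerical example

In the setting of [1], with $m=1$ and $\mu=0$, all design functions are elementary:

$$K(v)=\tfrac34(1-v^2)_+,\qquad H(v)=\tfrac32v\,\mathbf 1_{|v|\le1},\qquad w(s)=7|2s-1|^{3/2}\operatorname{sign}(2s-1).$$

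Since $\int v^2K=1/5$ and $\|K\|^2=3/5$, condition (10) holds with $\rho=4/5$. Thus one fifth of the optimal radius is due to amplitude variation, and four fifths to noise.

Define the dimensionless number $\Gamma=L\sqrt T/(\underline\omega z\epsilon)$. Apart from the floor $\eta$, the gate width at relative time $s$ is

$$h(s)=h_{\max}|2s-1|^{1/2},\qquad h_{\max}=(105\pi/32)^{1/5}\,\Gamma^{-2/5}.$$

The gate schedule of the final step is therefore set by one parameter. Dividing (7) by (3) gives

$$\Omega(T,0)/R_{\rm CR}\approx1.04\,\Gamma^{1/5}.$$

For illustration, take the amplitude slope $L=4.5$, the frequency $\underline\omega=40$ rad/s and the noise density $\epsilon^2=10^{-7}$, which occur in the simulations of [1]. Let $\underline k=1$, $z=1$ and $T=10$ s. Then $\Gamma=1125$ and $h_{\max}\approx0.096$ rad. The Cramér–Rao radius is $4.9\cdot10^{-5}$ rad/s, whereas (7) gives $2.1\cdot10^{-4}$ rad/s. These numbers evaluate the asymptotic formulas. They are neither simulation results nor finite-time guarantees.

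## 6. Conclusions

We have determined the asymptotic worst-case accuracy of frequency estimation for a real oscillation in Gaussian white noise, when the amplitude is positive and has a bounded $m$-th derivative. An arbitrarily small ripple, synchronized with the oscillation, can hide a phase shift everywhere except near the zero crossings. For a bounded amplitude slope, this gives the error laws $T^{-7/5}$ for constant frequency and $\mu^{7/12}$ for tracking. A gated one-pass estimator approaches their exact constants.

The exact constant for the mean-square error, adaptation to unknown $m$ and $L$, and amplitudes that decay to zero are not treated here.

## References

[1] M. Ruderman, One-parameter robust global frequency estimator for slowly varying amplitude and noisy oscillations, arXiv:2101.12497 (2021).

[2] L. Hsu, R. Ortega, G. Damm, A globally convergent frequency estimator, IEEE Trans. Automat. Control 44 (1999).

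[3] M. Mojiri, A. R. Bakhshai, An adaptive notch filter for frequency estimation of a periodic signal, IEEE Trans. Automat. Control 49 (2004).

[4] D. C. Rife, R. R. Boorstyn, Single tone parameter estimation from discrete-time observations, IEEE Trans. Inform. Theory 20 (1974).

[5] E. J. Hannan, The estimation of frequency, J. Appl. Probab. 10 (1973).

[6] O. Besson, P. Stoica, Nonlinear least-squares approach to frequency estimation and detection for sinusoidal signals with arbitrary envelope, Digital Signal Process. 9 (1999).

[7] M. Ghogho, A. K. Nandi, A. Swami, Cramér–Rao bounds and maximum likelihood estimation for random amplitude phase-modulated signals, IEEE Trans. Signal Process. 47 (1999).

[8] A. V. Nazin, V. Katkovnik, Minimax lower bound for time-varying frequency estimation of harmonic signal, IEEE Trans. Signal Process. 46 (1998).

[9] I. Daubechies, J. Lu, H.-T. Wu, Synchrosqueezed wavelet transforms: an empirical mode decomposition-like tool, Appl. Comput. Harmon. Anal. 30 (2011).

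[10] Y.-C. Chen, M.-Y. Cheng, H.-T. Wu, Nonparametric and adaptive modeling of dynamic seasonality and trend with heteroscedastic and dependent errors, arXiv:1210.4672.

[11] B. Kedem, Spectral analysis and discrimination by zero-crossings, Proc. IEEE 74 (1986).

[12] C. F. Manski, Maximum score estimation of the stochastic utility model of choice, J. Econometrics 3 (1975).

[13] J. L. Horowitz, A smoothed maximum score estimator for the binary response model, Econometrica 60 (1992).

[14] D. L. Donoho, R. C. Liu, Geometrizing rates of convergence, III, Ann. Statist. 19 (1991).

[15] D. L. Donoho, Statistical estimation and optimal recovery, Ann. Statist. 22 (1994).

[16] T. B. Armstrong, M. Kolesár, Optimal inference in a class of regression models, Econometrica 86 (2018); arXiv:1511.06028.
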